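\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{defn*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\STAB}{\mathrm{STAB}}

\begin{document}

\title{Deciding Bell locality is NP-complete for two qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that it is NP-complete to decide whether given projective measurements on a two-qubit Werner state produce local correlations. This holds for every fixed rational visibility $v$ with $0.7171\ldots=6/\sqrt{70}<v\le1$, the singlet included, and it holds at inverse polynomial precision. Under the exponential time hypothesis, no algorithm solves the problem with $n$ settings per party in time $2^{o(n)}$. We also prove unconditional bounds. A convex set that distinguishes local from nonlocal Werner correlations at all visibilities requires a linear program of size $2^{\Omega(n/\log n)}$, and a semidefinite program of size $2^{n^{\Omega(1)}}$. These results come from one construction, which realizes the stable set polytope of an arbitrary graph as the local region of a family of qubit measurements.
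\end{abstract}

\section{Introduction}

Testing a table of correlations for a local hidden variable model is a convex separation problem. It is NP-hard when the table is arbitrary \cite{pitowsky,avis04}. The tables that one wants to test are usually far from arbitrary: they come from many measurements on one small quantum system. For a two-qubit Werner state \cite{werner} they are matrices of rank at most three, whatever the number of settings.

Brierley, Navascu\'es and V\'ertesi \cite{bnv} treated such matrices with Gilbert's algorithm and certified nonlocality with up to $42$ settings per party. Later work along the same lines has narrowed the nonlocality threshold of Werner states further \cite{designolle}. The method of \cite{bnv} ends with one exact optimization over deterministic strategies, whose cost is exponential in the number of settings. Montina and Wolf \cite{montina}, who used a heuristic for this optimization, observed polynomial running times and asked whether nonlocal correlations can be recognized in polynomial time.

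The known hardness results do not settle this for qubits. Those for correlation polytopes and cones \cite{pitowsky,caprara} and for the bipartite Bell polytope \cite[Theorem 6.1]{avis04} impose no bound on the rank of the input. The exponential lower bounds on linear and semidefinite programs in \cite{fiorini,lrs} concern descriptions of the whole polytope. Low dimension could well have helped, as it does in the steering problem of \cite{bnv} (see Section \ref{sec:sharp}). We show that for Bell locality it does not. We are not aware of an earlier proof of hardness of this problem in any fixed Hilbert space dimension.

Let us state the problem precisely. The Werner state of visibility $v\in[0,1]$ is $v|\psi_-\rangle\langle\psi_-|+(1-v)\mathbb{I}/4$, where $|\psi_-\rangle$ is the singlet. Projective measurements are given by unit vectors $\vec a_x,\vec b_y\in\R^3$. After reversing Bob's outcomes, the correlators form the \emph{Werner matrix}
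\[
Q(x,y)=v\,\vec a_x\cdot\vec b_y .
\]
A \emph{strategy} is a matrix with entries $f(x)g(y)$, where $f(x),g(y)=\pm1$. The correlation polytope $\C$ is the convex hull of the strategies, and its elements are called \emph{local}. The marginals of a Werner state vanish, and so do those of any local model once all outcomes are multiplied by a shared random sign. Hence the full statistics admit a local model exactly when $Q\in\C$.

\begin{defn*}
Two-qubit locality at visibility $v$ (LOC$_v$): Given unit vectors $\vec a_1,\dots,\vec a_n,\vec b_1,\dots,\vec b_n\in\mathbb{Q}^3$, decide whether their Werner matrix lies in $\C$.
\end{defn*}

\noindent The \emph{critical visibility} $v_c$ of the vectors is the supremum of all $v\geq0$ for which $(v\,\vec a_x\cdot\vec b_y)\in\C$; it may exceed $1$. Put $v_0=6/\sqrt{70}$. Our main result is the following.

\begin{theorem}\label{thm:np}
Fix a rational $v\in(v_0,1]$.
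\begin{enumerate}
\item LOC$_v$ is NP-complete under many-one reductions.
\item It is NP-hard to distinguish $v_c\ge v+n^{-48}$ from $v_c\le v-n^{-48}$, even when all coordinates have $O(\log n)$ bits.
\item Under the exponential time hypothesis \cite{ipz}, these two cases cannot be distinguished in time $2^{o(n)}$.
\end{enumerate}
\end{theorem}

In particular, nonlocality of given two-qubit correlations does not always have a certificate that can be checked in polynomial time, unless NP $=$ coNP. Thus the expensive last step in \cite{bnv} cannot in general be avoided by choosing a better Bell inequality, or a different kind of witness.

For convex programming methods no complexity assumption is needed. A convex set has a \emph{linear lift} of size $r$ if it is a linear image of a polyhedron with at most $r$ facets. It has a \emph{semidefinite lift} of size $r$ if it is a linear image of an affine section of the cone of positive semidefinite $r\times r$ matrices.

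\begin{theorem}\label{thm:lift}
Let $K\subset\R^{n\times n}$ be a convex set such that a Werner matrix, of any visibility in $[0,1]$, belongs to $K$ if and only if it is local. Then every linear lift of $K$ has size $2^{\Omega(n/\log n)}$, and every semidefinite lift has size $2^{n^{\Omega(1)}}$.
\end{theorem}

Both theorems rest on one construction. For a graph $H=(V,E_H)$, let $\STAB(H)\subset[0,1]^V$ be the convex hull of the indicator vectors of its stable sets.

\begin{theorem}\label{thm:stab}
Fix a rational $v\in(v_0,1]$. For every graph $H$ there is a smooth family of Werner matrices $Q(y)$, $y\in[0,1]^V$, with visibility $v$ and $O(|V|+|E_H|)$ settings, such that $Q(y)$ is local if and only if $y\in\STAB(H)$.
\end{theorem}

The difficulty is that a Bloch vector has only two parameters, while a local model must reproduce all $n^2$ correlators. We start from nine Bloch vectors whose Werner matrix lies in the relative interior of a facet of $\C$, and split six of them into tight clusters. Each setting in one of Alice's clusters represents a vertex of a directed graph. Each setting in one of Bob's clusters represents an arc, and its two parameters select the two endpoints. The perturbation is then absorbed by local models, except for one number per arc, which we can prescribe.

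The facet is the inequality $I_{3,2}$ of V\'ertesi \cite{vertesi}. The device of giving Bob one setting for each edge of a graph is the triangular elimination of Avis, Imai, Ito and Sasaki \cite{avis05}. What is new here is the realization of an arbitrary graph on the Bloch sphere, together with the matching local models.

Section \ref{sec:desc} describes the measurements and Section \ref{sec:analysis} analyzes them and proves Theorem \ref{thm:stab}. Section \ref{sec:app} derives Theorems \ref{thm:np} and \ref{thm:lift}, and Section \ref{sec:sharp} discusses their limits. Two lemmas about the nine initial settings are proved in the appendices.

\section{Description of the measurements}\label{sec:desc}

Fix a rational $v\in(v_0,1]$. Indices $i\in\{1,2,3\}$ are read cyclically.

\paragraph{The seed}
Give Alice four settings with outcomes $a,m_1,m_2,m_3$, and Bob five with outcomes $s,t,b_1,b_2,b_3$. We use the Bell inequality
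\begin{equation}\label{eq:I}
I=a(s-t)+(m_1+m_2+m_3)(s+t)+\sum_i b_i(m_i-m_{i+1})\le6,
\end{equation}
and write $W$ for its $4\times5$ matrix of coefficients. The sum $\sum_i|m_i-m_{i+1}|$ is $0$ if the $m_i$ are all equal and $4$ otherwise. This proves the bound, and shows that the \emph{tight} strategies, those with $I=6$, are of two types:
\begin{itemize}
\item[(I)] $s=t$, at least two of the $m_i$ equal $s$, and $a$ is arbitrary;
\item[(II)] $s=-t=a$, and the $m_i$ are not all equal.
\end{itemize}
In both types $b_i=m_i$ when $m_i\ne m_{i+1}$, and $b_i$ is arbitrary otherwise. An outcome is \emph{free} in a tight strategy if reversing it gives another tight strategy.

\begin{lemma}\label{lem:ties}
\begin{enumerate}
\item[(a)] Bob's outcome vectors in the tight strategies with $m_i$ free span the orthogonal complement of the row $m_i$ of $W$.
\item[(b)] Alice's outcome vectors in the tight strategies with $b_i$ free span the orthogonal complement of the column $b_i$ of $W$.
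\item[(c)] Some strategy is tight for all four values of the pair $(m_{i+2},b_i)$, the other outcomes being fixed.
\item[(d)] The differences of tight strategies span the hyperplane $I=0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:seed}
There are unit vectors $\vec a,\vec m_i,\vec s,\vec t,\vec b_i\in\R^3$ with algebraic coordinates such that:
\begin{enumerate}
\item[(a)] their Werner matrix at visibility $v$ is a convex combination of the tight strategies in which each of them has positive weight;
\item[(b)] $\vec m_i-\vec m_{i+1}=d\,\vec b_i$ for all $i$, with a common $d>0$;
\item[(c)] with $\vec N_i=\vec s+\vec t+\vec b_i-\vec b_{i-1}$ and $\vec w_i=\vec m_i\times\vec N_i$, the vectors $\vec w_i,\vec w_{i+1},\vec b_i$ are linearly independent for each $i$.
\end{enumerate}
\end{lemma}

\noindent The proofs are in Appendices A and B. We fix such vectors and call them the \emph{seed}. Unless stated otherwise, implied constants depend only on the seed.

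\paragraph{The scenario of a layered graph}
A \emph{layered graph} $G$ has disjoint nonempty vertex sets $X_1,X_2,X_3$ and nonempty arc sets $E_1,E_2,E_3$, where the arcs of $E_i$ go from $X_i$ to $X_{i+1}$. Parallel arcs are allowed. In the scenario of $G$, Alice's settings are $a$ and the vertices, and Bob's settings are $s$, $t$ and the arcs. Let $n$ be the total number of settings. Repeating settings does not affect locality, so at the end we may give each party exactly $n$.

The settings fall into nine \emph{classes}, one for each setting of the seed: $X_i$ corresponds to $m_i$, $E_i$ to $b_i$, and $a,s,t$ are alone in their classes. A $4\times5$ matrix \emph{extends} to the scenario of $G$ by repeating its rows and columns over the classes. Let $Q^0$ be the extension of the Werner matrix of the seed.

A \emph{transversal} $\xi$ is a choice of $x_i\in X_i$ and $e_i\in E_i$ for each $i$. No incidence between them is required. It selects a $4\times5$ submatrix $Q|_\xi$ of any matrix $Q$ of the scenario, and we define the \emph{slack}
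\[
S_Q(\xi)=6-I(Q|_\xi).
\]

\paragraph{The Bloch vectors}
Let $\eta=\eta_0n^{-3}$, where $\eta_0>0$ is a sufficiently small rational constant. The input of the construction is $G$, a \emph{cost} $\omega_e\in[-2,2]$ for every arc, and a scale $0<\tau\le\eta^{15}$.

Choose nonzero vectors $\vec u_i,\vec u_i'$ orthogonal to $\vec b_i$ such that
\begin{equation}\label{eq:u}
\begin{aligned}
\vec u_i\cdot\vec w_{i+1}&=0,&\qquad \vec u_i\cdot\vec w_i&=d\,|\vec u_i|^2=:\kappa_i,\\
\vec u_i'\cdot\vec w_i&=0,&\qquad -\vec u_i'\cdot\vec w_{i+1}&=d\,|\vec u_i'|^2=:\kappa_i'.
\end{aligned}
\end{equation}
By Lemma \ref{lem:seed}(c), suitable multiples of $\vec b_i\times\vec w_{i+1}$ and $\vec b_i\times\vec w_i$ will do. The settings $a,s,t$ keep their seed vectors. The others are assigned as follows.
\begin{enumerate}
\item Put $\delta_1=\eta^5$, $\delta_2=\eta^6$, $\delta_3=\eta^7$. Give the vertices $x\in X_i$ the distinct labels $z_x=\delta_i,2\delta_i,3\delta_i,\dots$, and set
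\[
\varphi(x)=\frac{\kappa_i}{2}\Big(z_x^2-\frac{\delta_i^2}{64}\Big),\qquad
\varphi'(x)=\frac{\kappa'_{i-1}}{2}\Big(z_x^2-\frac{\delta_i^2}{64}\Big).
\]
\item Assign to $x\in X_i$ the unit vector $\vec m_i+\vec\alpha_x$ near $\vec m_i$ determined by
\begin{equation}\label{eq:alpha}
\vec\alpha_x\cdot\vec w_i=z_x|\vec w_i|^2,\qquad -\vec\alpha_x\cdot\vec N_i=\varphi(x)+\varphi'(x).
\end{equation}
\item Let $e\in E_i$ go from $x$ to $x'$, and let $\delta=\max(\delta_i,\delta_{i+1})$. Assign to $e$ the unit vector $\vec b_i+\vec\beta_e$ in the direction of $\vec b_i+\zeta_e\vec u_i+\zeta_e'\vec u_i'$, where
\[
(\zeta_e,\zeta'_e)=\begin{cases}(z_x+\rho_e,\;z_{x'}),& i=1,2,\\ (z_x,\;z_{x'}+\rho_e),& i=3,\end{cases}
\qquad \frac{\delta}{16}\le\rho_e\le\frac{\delta}{4}.
\]
Thus the shift $\rho_e$ is applied at the endpoint whose labels have the larger spacing.
\item For $e\in E_i$ and arbitrary $x\in X_i$, $x'\in X_{i+1}$, define
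\begin{equation}\label{eq:R}
R(x,e,x')=\varphi(x)+\varphi'(x')-\vec\beta_e\cdot(\vec\alpha_x-\vec\alpha_{x'})+\frac d2|\vec\beta_e|^2 .
\end{equation}
Choose $\rho_e$ so that $vR(x,e,x')=\tau\omega_e$ when $x,x'$ are the endpoints of $e$.
\end{enumerate}
Let $Q$ be the Werner matrix of these vectors at visibility $v$.

\section{Analysis of locality}\label{sec:analysis}

We first compute the slack of $Q$. We then show that, near $Q^0$, a suitable decomposition of the slack yields a local model for the whole matrix. Together these facts turn locality into a question about colourings of $G$.

\subsection{The slack of the quantum point}

All labels are at most $L:=n\eta^5$.

\begin{lemma}\label{lem:slack}
If $\eta_0$ is small enough, the construction is well defined, and $Q$ is a smooth function of the numbers $\tau\omega_e\in[-2\eta^{15},2\eta^{15}]$. The entries of $Q-Q^0$ are $O(L)$, and
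\begin{equation}\label{eq:slack}
S_Q(\xi)=\sum_i\big[\tau\omega_{e_i}+h(x_i,e_i)+h(x_{i+1},e_i)\big].
\end{equation}
Here $h(x,e)$ is defined for $e\in E_i$ and $x\in X_i\cup X_{i+1}$. It is zero if $x$ is an endpoint of $e$, and otherwise $\eta^{15}\le h(x,e)=O(L^2)$.
\end{lemma}

\begin{proof}
The tangent plane of the sphere at $\vec m_i$ has an orthogonal basis consisting of $\vec w_i$ and the projection of $\vec N_i$. By the inverse function theorem, (\ref{eq:alpha}) has a unique small solution, and
\[
\vec\alpha_x=z_x\vec w_i+O(L^2).
\]
Also $\vec\beta_e=\zeta_e\vec u_i+\zeta_e'\vec u_i'+O(L^2)$. Substituting in (\ref{eq:R}) and using (\ref{eq:u}) gives, for all $x\in X_i$ and $x'\in X_{i+1}$,
\begin{equation}\label{eq:taylor}
\begin{split}
R(x,e,x')={}&\frac{\kappa_i}{2}\Big[(z_x-\zeta_e)^2-\frac{\delta_i^2}{64}\Big]
+\frac{\kappa_i'}{2}\Big[(z_{x'}-\zeta_e')^2-\frac{\delta_{i+1}^2}{64}\Big]\\
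&+d\,(\vec u_i\cdot\vec u_i')\,\zeta_e\zeta_e'+O(L^3).
\end{split}
\end{equation}
The derivatives of $\vec\beta_e$ in $\zeta_e$ and $\zeta_e'$ are $\vec u_i+O(L)$ and $\vec u_i'+O(L)$, so the derivatives of the remainder are $O(L^2)$.

Now let $x,x'$ be the endpoints of $e$. The larger spacing satisfies $\delta\ge\eta^6$, and the smaller one is at most $\eta\delta$. With $\kappa=\kappa_1,\kappa_2,\kappa_3'$ for $i=1,2,3$ respectively, we obtain
\begin{equation}\label{eq:rho}
R=\frac\kappa2\Big(\rho_e^2-\frac{\delta^2}{64}\Big)+O(n^2\eta\,\delta^2),\qquad
\frac{\partial R}{\partial\rho_e}=\kappa\rho_e+O(n^2\eta\,\delta).
\end{equation}
Since $n^2\eta\le\eta_0$, the derivative is positive and of order $\delta$ on $[\delta/16,\delta/4]$. On this interval $R$ rises from a negative value to a positive one, both of order $\delta^2\ge\eta^{12}$. Step 4 therefore has a unique solution, which is smooth in $\tau\omega_e$.

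The vectors $\vec b_i$ and $\vec b_i+\vec\beta_e$ have unit length, so
\[
\vec\beta_e\cdot(\vec m_i-\vec m_{i+1})=d\,\vec\beta_e\cdot\vec b_i=-\tfrac d2|\vec\beta_e|^2 .
\]
The seed has $I=6$. Expanding (\ref{eq:I}) and using (\ref{eq:alpha}), we get the exact identity
\begin{equation}\label{eq:exact}
\begin{split}
S_Q(\xi)&=v\sum_i\Big[-\vec\alpha_{x_i}\cdot\vec N_i-\vec\beta_{e_i}\cdot(\vec\alpha_{x_i}-\vec\alpha_{x_{i+1}})+\frac d2|\vec\beta_{e_i}|^2\Big]\\
&=v\sum_iR(x_i,e_i,x_{i+1}).
\end{split}
\end{equation}
For fixed $e$, the function $R$ is a function of its first argument plus a function of its last. Let $h(x,e)$ be the change in $vR$ when the endpoint of $e$ in the class of $x$ is replaced by $x$. Then (\ref{eq:exact}) becomes (\ref{eq:slack}), and $h=O(L^2)$.

Suppose that $x\in X_j$ is not an endpoint of $e$. The relevant coordinate, $\zeta_e$ or $\zeta_e'$, is within $\delta_j/4$ of the label of the endpoint, and hence at least $3\delta_j/4$ away from $z_x$. By (\ref{eq:taylor}),
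\[
h(x,e)\ge\tfrac v4\min(\kappa_i,\kappa_i')\,\delta_j^2-O(L^3).
\]
As $\delta_j^2\ge\eta^{14}$ and $L^3=\eta_0\eta^{14}$, this is at least $\eta^{15}$ when $\eta_0$ is small.
\end{proof}

\subsection{Local models near the seed}

\begin{lemma}\label{lem:local}
There is a constant $\epsilon_0>0$ with the following property. Let $Y$ be a matrix of the scenario of $G$. Suppose that there are $M\in\C$, $\lambda\ge0$ and numbers $k(x,e)\ge0$ such that
\begin{equation}\label{eq:decomp}
S_Y(\xi)=\lambda S_M(\xi)+\sum_i\big[k(x_i,e_i)+k(x_{i+1},e_i)\big]\qquad\text{for all }\xi.
\end{equation}
If $\lambda$, all $k(x,e)$ and all entries of $Y-Q^0$ have absolute value at most $\epsilon_0n^{-4}$, then $Y\in\C$.
\end{lemma}

\begin{proof}
For a matrix $Z$, let
\[
\|Z\|=\inf\{r>0:\ Q^0+Z/r\in\C\text{ and }Q^0-Z/r\in\C\}\in[0,\infty].
\]
This function is subadditive and absolutely homogeneous. The main step is to show that
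\begin{equation}\label{eq:kernel}
I(Z|_\xi)=0\ \text{ for all }\xi\quad\Longrightarrow\quad \|Z\|=O(n^2)\max_{x,y}|Z(x,y)|.
\end{equation}

Let $\pi_0>0$ be the smallest weight in Lemma \ref{lem:seed}(a). If $D$ is the extension of a tight strategy and $D'$ is any strategy, then
\begin{equation}\label{eq:swap}
Q^0+\pi_0(D'-D)\in\C .
\end{equation}
It follows that $\|Z\|=O(1)$ for each of the following matrices $Z$, provided its entries are $O(1)$.
\begin{enumerate}
\item \emph{The extension of a $4\times5$ matrix with $I=0$.} Let $D'$ also be the extension of a tight strategy, and use Lemma \ref{lem:ties}(d).
\item \emph{A matrix supported on one row $x\in X_i$, constant on Bob's classes, whose five values are orthogonal to the row $m_i$ of $W$.} Take $D$ with $m_i$ free, and obtain $D'$ by reversing the outcome of $x$ alone. The only nonzero row of $D'-D$ is $-2m_i$ times Bob's outcome vector, and both values of $m_i$ can be used. Now apply Lemma \ref{lem:ties}(a).
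\item \emph{The analogous matrices supported on one column $e\in E_i$.} Use Lemma \ref{lem:ties}(b) in the same way.
\item \emph{A matrix supported on one entry $(x,e)$ with $x\in X_{i+2}$ and $e\in E_i$.} Take $D$ from Lemma \ref{lem:ties}(c) and reverse both $x$ and $e$. Then $D'-D=Z_1+Z_2\pm4U$, where $U$ is the matrix unit at $(x,e)$ and $Z_1,Z_2$ are the differences used in items 2 and 3. Both signs occur. Averaging (\ref{eq:swap}) with $Q^0-\pi_0Z_1$ and $Q^0-\pi_0Z_2$ gives $Q^0\pm\frac43\pi_0U\in\C$.
\end{enumerate}

Now let $Z$ satisfy the hypothesis of (\ref{eq:kernel}). Fix one representative in each class, and write $\bar x$ for the representative of the class of $x$. Then
\begin{align*}
Z(x,y)={}&Z(\bar x,\bar y)+\big[Z(x,\bar y)-Z(\bar x,\bar y)\big]+\big[Z(\bar x,y)-Z(\bar x,\bar y)\big]\\
&+\big[Z(x,y)-Z(x,\bar y)-Z(\bar x,y)+Z(\bar x,\bar y)\big].
\end{align*}
The hypothesis at the transversal of representatives shows that the first term is of kind 1. Changing one member of that transversal shows that each row of the second term is of kind 2 or zero, and each column of the third is of kind 3 or zero. Changing one vertex and one arc shows that the last term vanishes wherever the corresponding entry of $W$ is nonzero. It also vanishes in the row $a$ and the columns $s,t$. So it is a sum of at most $n^2$ matrices of kind 4. This proves (\ref{eq:kernel}).

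Next, for $x\in X_j$ and $e\in E_{j-1}\cup E_j$, define a strategy $D^{x,e}$ as follows. Assign $-1$ to $x$ and to all arcs of $E_j$, and $+1$ to all other settings. This is tight on every transversal. Then reverse the outcome of $e$. The slack of $D^{x,e}$ is $4$ on the transversals that contain both $x$ and $e$, and $0$ on all others. Put
\[
T=\lambda+\tfrac14\sum k(x,e),\qquad
Z=Y-\lambda M-\tfrac14\sum k(x,e)D^{x,e}-(1-T)Q^0 .
\]
By (\ref{eq:decomp}), $I(Z|_\xi)=0$ for all $\xi$. Both $T$ and the entries of $Z$ are $O(\epsilon_0n^{-2})$. For small $\epsilon_0$ we therefore have $T\le1/2$ and, by (\ref{eq:kernel}), $\|Z\|<1/2$. Hence $Q^0+Z/(1-T)\in\C$, and $Y$ is a convex combination of this matrix, $M$ and the $D^{x,e}$.
\end{proof}

\subsection{Colourings and circulations}

A \emph{colouring} is a map $f$ from the vertices of $G$ to $\{\pm1\}$. For an arc $e$ from $x$ to $x'$ put
\[
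\chi_f(e)=\frac16+\frac{f(x)f(x')}{2}.
\]
This is $2/3$ if $e$ is monochromatic and $-1/3$ otherwise. A \emph{unit circulation} is an assignment of weights $P_e\ge0$ to the arcs such that each $E_i$ has weight $1$ and the weight entering each vertex equals the weight leaving it.

\begin{proposition}\label{prop:colour}
Let $Q$ be the matrix constructed from $G$, $\omega$ and $\tau$.
\begin{enumerate}
\item[(a)] If some random colouring $f$ and some $\mu\in[0,1]$ satisfy $\omega_e\ge\E\chi_f(e)+\mu$ for all $e$, then $(1+\tau\mu/2)\,Q\in\C$.
\item[(b)] Let $P$ be a unit circulation with $\sum_eP_e\chi_f(e)\ge0$ for every colouring $f$. Then there is a linear functional $I_P$, at most $6$ on $\C$, with $I_P(Q)=6-\tau\sum_eP_e\omega_e$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $M\in\C$ be the average of the following random strategy: $a=s=1$, $t=-1$, each vertex outputs its colour, and each arc outputs the colour of its tail. For an arc $e$ from $x$ to $x'$ we have $M(x,e)-M(x',e)=\frac43-2\,\E\chi_f(e)$. Therefore
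\begin{align*}
S_M(\xi)&=4-\sum_i\big[M(x_i,e_i)-M(x_{i+1},e_i)\big]\\
&=\sum_i\big[2\,\E\chi_f(e_i)+h_M(x_i,e_i)+h_M(x_{i+1},e_i)\big],
\end{align*}
where $|h_M|\le2$, and $h_M(x,e)=0$ if $x$ is an endpoint of $e$.

Put $\epsilon=\tau\mu/2$, $Y=(1+\epsilon)Q$ and $\lambda=(1+\epsilon)\tau/2$. Then $S_Y=(1+\epsilon)S_Q-6\epsilon$. By Lemma \ref{lem:slack}, $S_Y-\lambda S_M$ is a sum of arc terms and pair terms, which are respectively
\[
(1+\epsilon)\tau\big(\omega_e-\E\chi_f(e)\big)-2\epsilon
\qquad\text{and}\qquad
(1+\epsilon)\big(h(x,e)-\tfrac\tau2h_M(x,e)\big).
\]
The arc terms are nonnegative by assumption. The pair terms vanish at endpoints, and elsewhere they are nonnegative because $h\ge\eta^{15}\ge\tau$. Add the arc term of $e\in E_i$ to the pair term of $(x,e)$ for every $x\in X_i$. This gives (\ref{eq:decomp}). All quantities to be bounded in Lemma \ref{lem:local} are $O(L)=O(\eta_0^5n^{-14})$, so $Y\in\C$.

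(b) Let $P(x)$ be the weight leaving $x$. Writing $f$ and $g$ for the outcomes at vertices and arcs, define
\[
I_P=a(s-t)+\sum_xP(x)f(x)(s+t)+\sum_{e:\,x\to x'}P_e\,g(e)\big(f(x)-f(x')\big).
\]
The last sum is at most $2B$, where $B$ is the weight of the arcs that are not monochromatic. The hypothesis says that $B\le2$, which gives $I_P\le6$ when $s=-t$. When $s=t$, let $A$ be the sum of $P(x)$ over the vertices with $f(x)\ne s$. Every arc counted in $B$ enters or leaves such a vertex, so $B\le2A$ and $I_P\le2(3-2A)+4A=6$.

Finally, $I_P(Q^0)=6$. Since $P(x)$ is also the weight entering $x$, the expansion used in (\ref{eq:exact}) gives
\begin{align*}
6-I_P(Q)&=-v\sum_i\sum_{x\in X_i}P(x)\,\vec\alpha_x\cdot\vec N_i
+v\sum_{e:\,x\to x'}P_e\Big[\frac d2|\vec\beta_e|^2-\vec\beta_e\cdot(\vec\alpha_x-\vec\alpha_{x'})\Big]\\
&=v\sum_{e:\,x\to x'}P_eR(x,e,x')=\tau\sum_eP_e\omega_e .\qedhere
\end{align*}
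\end{proof}

\subsection{Stable sets}\label{sec:stable}

We now prove Theorem \ref{thm:stab}. Given $H=(V,E_H)$, we build a layered graph. Each $X_i$ contains two vertices $T_i,F_i$, and $X_1$ also contains $V$. For every edge $pq$ of $H$, with its ends ordered arbitrarily, add vertices $x_{pq}\in X_2$ and $x'_{pq}\in X_3$. The arcs form the following directed cycles, each with its own arcs:
\begin{itemize}
\item the \emph{hexagon} $(T_1,F_2,T_3,F_1,T_2,F_3)$;
\item for every $p\in V$, the \emph{vertex triangle} $(p,F_2,F_3)$;
\item for every edge $pq$, three \emph{edge triangles} $(p,x_{pq},T_3)$, $(F_1,x_{pq},x'_{pq})$ and $(q,T_2,x'_{pq})$.
\end{itemize}
There are $6+3|V|+9|E_H|$ arcs, so $n=O(|V|+|E_H|)$.

A stable set with indicator vector $y$ defines a colouring by
\[
f(T_i)=1,\quad f(F_i)=-1,\quad f(p)=2y_p-1,\quad f(x'_{pq})=-f(x_{pq})=f(p).
\]
On every arc the product of the two colours is an affine function of $y$. This is immediate except on the arcs from $x'_{pq}$ to $q$, where the product is $1-2y_p-2y_q$ because $y_py_q=0$. Hence $\chi_f(e)=\omega_e(y)$ for explicit affine functions $\omega_e$, and $|\omega_e|\le4/3$ on $[0,1]^V$. For every $y$, these functions sum to $-2$ on the hexagon, to $0$ on each edge triangle, and to $2(1-y_p)$ on the triangle of $p$.

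Let $Q_\tau(y)$ be the Werner matrix constructed with costs $\omega(y)$ and scale $\tau$. If $y\in\STAB(H)$, then $\omega(y)=\E\chi_f$ for a random colouring, so $Q_\tau(y)$ is local by Proposition \ref{prop:colour}(a).

For the converse, recall that subsets of stable sets are stable. Thus $\STAB(H)$ is cut out of the cube by finitely many inequalities $c\cdot y\le c_0$, where $c\ge0$, $c_0$ is the maximum of $c\cdot y$ over stable sets, and $\Gamma:=\sum_pc_p-c_0>0$. Given any inequality of this form, put weight $\Gamma$ on the hexagon and on each edge triangle, and weight $c_p$ on the triangle of $p$. Dividing by
\[
\Sigma=\Gamma(2+3|E_H|)+\sum_pc_p
\]
gives a unit circulation $P$.

We check that $\sum_eP_e\chi_f(e)\ge0$ for every colouring. The sum of $\chi_f$ over a triangle is $2$ if the triangle is monochromatic and $0$ otherwise. The hexagon has an even number of monochromatic arcs, so its sum is nonnegative unless its colours alternate, in which case it is $-2$. In that case we may assume $f(T_i)=1$ and $f(F_i)=-1$. If some edge triangle is monochromatic, it compensates for the hexagon. If none is, then for every edge $pq$,
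\[
f(p)=1\ \Longrightarrow\ f(x_{pq})=-1\ \Longrightarrow\ f(x'_{pq})=1\ \Longrightarrow\ f(q)=-1 .
\]
So $\{p\in V:f(p)=1\}$ is stable. The monochromatic vertex triangles then have total weight at least $\Gamma$, and they compensate for the hexagon.

Proposition \ref{prop:colour}(b) now applies, with
\begin{equation}\label{eq:violation}
\sum_eP_e\,\omega_e(y)=\frac{2(c_0-c\cdot y)}{\Sigma},\qquad
I_P\big(Q_\tau(y)\big)=6+\frac{2\tau(c\cdot y-c_0)}{\Sigma}.
\end{equation}
Hence $Q_\tau(y)$ is nonlocal for every $y\in[0,1]^V$ outside $\STAB(H)$. This proves Theorem \ref{thm:stab}. \qed

\section{Applications}\label{sec:app}

\subsection{Hardness of two-qubit locality}

We need a continuity estimate. The polytope $\C$ is the unit ball of a norm, and $1/v_c$ is the norm of the matrix $(\vec a_x\cdot\vec b_y)$. An outer product of two vectors with entries in $[-1,1]$ lies in $\C$. Splitting the dot product into its three coordinates therefore shows that
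\begin{equation}\label{eq:lip}
\text{moving every unit vector by at most $\epsilon$ changes $1/v_c$ by at most $6\epsilon$.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:np}]
By Carath\'eodory's theorem, a local matrix lies in the convex hull of at most $n^2+1$ strategies. Given these, linear programming verifies locality. So LOC$_v$ is in NP.

For hardness we reduce from $3$-colourability, through its standard reformulation in terms of stable sets. Given a graph $H_0$ with $k$ vertices, let $H$ have vertices $(p,j)$, where $p$ is a vertex of $H_0$ and $j\in\{1,2,3\}$. Join $(p,j)$ to $(p,j')$ for $j\ne j'$, and to $(q,j)$ for every edge $pq$ of $H_0$. The stable sets of $H$ have size at most $k$, and those of size $k$ are the proper $3$-colourings of $H_0$. Apply the construction of Section \ref{sec:stable} to $H$, with
\[
y=(\tfrac13,\dots,\tfrac13),\qquad \tau=\eta^{15},\qquad \text{costs }\ \omega_e(y)+\frac1{3n^2}.
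\]

Suppose that $H_0$ is $3$-colourable. The three cyclic shifts of a proper colouring partition the vertices of $H$ into stable sets, so $y\in\STAB(H)$. Proposition \ref{prop:colour}(a) gives
\[
v_c\ge v\Big(1+\frac{\tau}{6n^2}\Big).
\]
Otherwise take $c=(1,\dots,1)$. Then $c\cdot y=k$, $c_0\le k-1$ and $\Sigma\le3k(3+3|E_H|)\le n^2$. The circulation $P$ has total weight $3$, so by (\ref{eq:violation}) its cost is at most $-2/n^2+1/n^2$. Proposition \ref{prop:colour}(b) gives
\[
v_c\le v\Big(1+\frac{\tau}{6n^2}\Big)^{-1}.
\]
In both cases $v_c$ differs from $v$ by at least a constant times $n^{-47}$.

The seed is fixed and algebraic. Each $\vec\alpha_x$ is obtained from two linear equations and a square root. Each $\rho_e$ is obtained by bisection, for a function whose derivative is at least inverse polynomial by (\ref{eq:rho}). We can therefore compute in polynomial time rational unit vectors with $O(\log n)$ bits that lie within $n^{-48}$ of the exact ones; stereographic projection ensures that their length is exactly one. Adding isolated vertices to $H_0$ makes $n$ larger than any required constant. By (\ref{eq:lip}), the rounded instance then has $v_c\ge v+n^{-48}$ in the first case and $v_c\le v-n^{-48}$ in the second. This proves parts 1 and 2.

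The number $n$ is linear in the number $N$ of vertices and edges of $H_0$. Under the exponential time hypothesis, $3$-colourability cannot be decided in time $2^{o(N)}$ \cite{ipz}. This proves part 3.
\end{proof}

\subsection{Linear and semidefinite programs}

We use three known facts. The slack matrix of a polytope, with respect to a list of valid inequalities, records the slack of each vertex in each inequality.
\begin{enumerate}
\item If a set with a lift of size $r$ contains the polytope and satisfies the inequalities, then the slack matrix has rank at most $r+1$. Here rank means nonnegative rank for linear lifts, and positive semidefinite rank for semidefinite lifts. Conversely, if the inequalities define the polytope and this rank is $r$, the polytope has a lift of size $r$. See \cite{yannakakis}, \cite[Fact 2]{gjw} and \cite[Theorem 3.3]{fawzi}.
\item Both ranks are lower semicontinuous \cite[Theorem 2.12 and Remark 2.14]{fawzi}.
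\item There are $k$-vertex graphs of bounded degree whose stable set polytopes need linear lifts of size $2^{\Omega(k/\log k)}$ \cite{gjw}. There are $k$-vertex graphs whose stable set polytopes need semidefinite lifts of size $2^{k^{\Omega(1)}}$ \cite{lrs}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:lift}]
Every strategy is a Werner matrix with $v=1$ and all vectors on one axis. Hence $K\supset\C$, and $K$ contains a neighbourhood of $0$.

Take $v=3/4$ and a graph $H$ whose scenario has at most $n$ settings, and repeat settings to obtain $n\times n$ matrices. Keep $H$ and $n$ fixed and let $\tau\to0$; in this proof implied constants may depend on them. By the smoothness in Lemma \ref{lem:slack},
\[
Q_\tau(y)=A_\tau(y)+O(\tau^2)
\]
uniformly on $[0,1]^V$, where $A_\tau$ is affine in $y$. Put $\sigma=1-\tau^{3/2}$ and
\[
K_\tau=\{y\in[0,1]^V:\ \sigma A_\tau(y)\in K\}.
\]
If $K$ has a lift of size $r$, then $K_\tau$ has a lift of the same kind of size at most $r+2|V|$.

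If $Z\in K$ and $Z'=Z+O(\tau^2)$, then $\sigma Z'=\sigma Z+(1-\sigma)\,O(\tau^{1/2})$ lies in $K$ for small $\tau$. Taking $Z=Q_\tau(y)$ shows that $\STAB(H)\subset K_\tau$. Taking $Z=\sigma A_\tau(y)$ with $y\in K_\tau$ shows that $\sigma^2Q_\tau(y)\in K$. This is a Werner matrix, so it is local. By (\ref{eq:violation}), each of the finitely many inequalities defining $\STAB(H)$ holds on $K_\tau$ in the relaxed form
\[
c\cdot y\le c_0+O(\tau^{1/2}).
\]
By fact 1, the slack matrix of $\STAB(H)$ with respect to these relaxed inequalities and those of the cube has rank at most $r+2|V|+1$. By fact 2, so does its limit as $\tau\to0$. Thus $\STAB(H)$ has a lift of that size. Now apply fact 3, with $k$ of order $n$ for linear lifts and of order $\sqrt n$ for semidefinite lifts.
\end{proof}

\section{How sharp are the bounds?}\label{sec:sharp}

\paragraph{Number of settings}
The linear program over all strategies has size $2^{O(n)}$. Hence the linear exponent in Theorem \ref{thm:np} is optimal, and the exponent for linear lifts in Theorem \ref{thm:lift} is optimal up to the factor $\log n$.

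\paragraph{Precision}
We have not optimized the exponent $48$. The gap cannot be made constant unless P $=$ NP. Indeed, by (\ref{eq:lip}) one can approximate $1/v_c$ to any fixed accuracy by moving all vectors to a fixed finite net and deleting repetitions. Our hard instances are finely tuned, so the theorems do not conflict with the good practical performance reported in \cite{bnv,montina}.

\paragraph{Steering}
In the steering scenario of \cite{bnv}, linear optimization amounts to maximizing $|\sum_xf(x)\vec W_x|$ over signs $f(x)$, for given $\vec W_1,\dots,\vec W_n\in\R^3$. The maximum is attained at a vertex of a three-dimensional zonotope. There are $O(n^2)$ vertices, and they can be listed in polynomial time \cite{allemand}. Gilbert's algorithm therefore solves weak separation for that scenario in time polynomial in $n$ and the inverse accuracy. For the same state, the hardness appears only when both devices are untrusted.

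\paragraph{Visibility}
For $v\le1/K_G(3)$, where $K_G(3)$ is the Grothendieck constant of order three, every Werner matrix is local \cite{acin} and LOC$_v$ is trivial. It is known that $1/K_G(3)\ge0.6875$ \cite{designolle}. Our proof does not cover the remaining interval $1/K_G(3)<v\le v_0$, which contains $1/\sqrt2$ and the visibilities of the Bell examples for Werner states in \cite{bnv}. Whether LOC$_v$ is NP-complete at these visibilities as well is open.

\section*{Appendix A: the tight strategies}

We prove Lemma \ref{lem:ties}. By cyclic symmetry we may take $i=1$ in (a)--(c).

In the order $(s,t,b_1,b_2,b_3)$, the row $m_1$ of $W$ is $(1,1,1,0,-1)$. When $m_1$ is free, Bob's vector is orthogonal to it. The outcome $m_1$ is free in the strategies
\begin{align*}
(a,m_2,m_3)&=(1,1,1), & (s,t,b_1,b_2,b_3)&=(1,1,-1,\pm1,1),\\
(a,m_2,m_3)&=(\pm1,-1,1), & (s,t,b_1,b_2,b_3)&=(\pm1,\mp1,1,-1,1).
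\end{align*}
These four vectors of Bob are linearly independent, which proves (a).

In the order $(a,m_1,m_2,m_3)$, the column $b_1$ of $W$ is $(0,1,-1,0)$. Put $s=t=m_1=m_2=b_2=1$ and $b_3=-1$. This is tight for all values of $a$, $m_3$ and $b_1$, which proves (b) and (c).

For (d), let $Z$ be the coefficient matrix of a linear functional that is constant on tight strategies. We must show that $Z$ is a multiple of $W$. By (a), its row $m_i$ is $\lambda_i$ times that of $W$. By (b), its column $b_i$ is a multiple of that of $W$, so all $\lambda_i$ have a common value $\lambda$ and $Z(a,b_i)=0$. Thus $Z-\lambda W$ involves only the products $as$ and $at$. Since $a$ is free in type I, it is of the form $\mu\,a(s-t)$. This takes the value $0$ in type I and $2\mu$ in type II, so $\mu=0$. \qed

\section*{Appendix B: existence of the seed}

We prove Lemma \ref{lem:seed}. We first find symmetric configurations that satisfy (a) and (b), and then perturb them to obtain (c).

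Let $\vec e_0$ be a unit vector. In the plane orthogonal to it, take unit vectors $\vec e_1,\vec e_2,\vec e_3$ with sum zero, and unit vectors $\vec a,\vec l$ with $\vec a\cdot\vec l>0$. For $\theta,\phi\in(0,\pi/2)$ put
\[
\vec m_i=\cos\theta\,\vec e_0+\sin\theta\,\vec e_i,\qquad
\vec s,\vec t=\cos\phi\,\vec e_0\pm\sin\phi\,\vec l,\qquad
\vec b_i=\frac{\vec e_i-\vec e_{i+1}}{\sqrt3}.
\]
Then (b) holds with $d=\sqrt3\sin\theta$. The equation $I=6$ reads
\begin{equation}\label{eq:facet}
\cos\theta\cos\phi+\frac{\vec a\cdot\vec l}{3}\sin\phi+\frac{\sqrt3}{2}\sin\theta=\frac1v .
\end{equation}
Define
\[
r=\frac{\sqrt3}{4}v\sin\theta,\qquad q=v\,(\vec a\cdot\vec l)\sin\phi,\qquad
\gamma_i=\frac{3\,(\vec e_i\cdot\vec l)\sin\theta}{2\,\vec a\cdot\vec l},\qquad\gamma_0=0 .
\]
Note that $\gamma_1+\gamma_2+\gamma_3=0$.

\paragraph{A local model}
We claim that (a) follows from (\ref{eq:facet}) and the conditions
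\begin{equation}\label{eq:cond}
0<q<3r<1,\qquad|\gamma_i|<1,\qquad
\big|v\,\vec a\cdot\vec b_i-r(\gamma_i-\gamma_{i+1})\big|<1-2r-r|\gamma_{i+2}| .
\end{equation}
Sample a strategy as follows, with parameters $\nu_i\in(-1,1)$.
\begin{enumerate}
\item Choose $j=0,1,2,3$ with probabilities $1-3r,r,r,r$, and an independent uniform sign $\sigma$. Set $m_i=-\sigma$ if $i=j$, and $m_i=\sigma$ otherwise.
\item Choose $a=\pm1$ with mean $-\gamma_j\sigma$.
\item If $j\ne0$, then with probability $q/(3r)$ set $s=-t=a$. In all other cases set $s=t=\sigma$.
\item If $m_i\ne m_{i+1}$, set $b_i=m_i$. Choose the remaining $b_i$ independently, with means $\nu_i(a+\gamma_j\sigma)/(1+|\gamma_j|)$.
\end{enumerate}
The strategies of positive probability are exactly the tight ones. Given $j$ and $\sigma$, the quantity $a+\gamma_j\sigma$ has mean $0$, and its product with $a$ has mean $1-\gamma_j^2$. Using this we find, for $i,k\in\{1,2,3\}$,
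\begin{align*}
\tfrac12\E[a(s+t)]&=0, & \tfrac12\E[a(s-t)]&=q,\\
\tfrac12\E[m_i(s+t)]&=1-2r-\tfrac q3, & \tfrac12\E[m_i(s-t)]&=\tfrac23q\gamma_i,
\end{align*}
\begin{align*}
\E[m_kb_i]&=2r\,(\mathbf 1_{k=i}-\mathbf 1_{k=i+1}),\\
\E[ab_i]&=r(\gamma_i-\gamma_{i+1})+\nu_i\big(1-2r-r|\gamma_{i+2}|\big).
\end{align*}
The first five expressions equal the corresponding quantum values. For the third, whose quantum value is $v\cos\theta\cos\phi$, this is (\ref{eq:facet}); for the others it follows from the definitions. By (\ref{eq:cond}) we can choose $\nu_i\in(-1,1)$ so that the last one equals $v\,\vec a\cdot\vec b_i$. This proves the claim.

\paragraph{The case $v_0<v<1$}
Take $\vec a=\vec l=\vec b_1$ and
\[
\sin\theta=\frac{4\gamma}{3\sqrt3},\qquad\sin\phi=\frac{7\gamma}{15},\qquad0<\gamma<\gamma_*:=\sqrt{\frac{45}{56}} .
\]
The left side of (\ref{eq:facet}) is $J+2\gamma/3$, where $J=\cos\theta\cos\phi+\frac13\sin\phi$. At $\gamma=0$ it equals $1$. At $\gamma=\gamma_*$ we have $\sin^2\theta=10/21$ and $\sin^2\phi=7/40$, and it equals
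\[
\frac{11+7/3+10}{\sqrt{280}}=\frac{\sqrt{70}}6=\frac1{v_0}.
\]
Being analytic, it crosses the value $1/v$ at some isolated $\gamma\in(0,\gamma_*)$.

At this point $r=v\gamma/3$, $q=7v\gamma/15$ and $(\gamma_1,\gamma_2,\gamma_3)=(\gamma,-\gamma,0)$. The first two conditions in (\ref{eq:cond}) hold. After division by $v$, the last one becomes $J>1-2\gamma^2/3$ for $i=1$, and $J>1/2$ for $i=2,3$. Since $\sin\phi\le3/5$, we have $\frac13\sin\phi\ge1-\cos\phi$, and so
\[
J\ge\cos\theta\ge\cos^2\theta=1-\frac{16\gamma^2}{27}>\max\Big(1-\frac{2\gamma^2}{3},\,\frac12\Big).
\]
Thus (\ref{eq:cond}) holds. We shall also need
\begin{equation}\label{eq:nonstat}
2\cos\phi<\sqrt3\cot\theta .
\end{equation}
After squaring, this reads $\gamma^2(7-196\gamma^2/225)<81/16$. The left side is increasing on $[0,\gamma_*]$ and equals $81/16$ at $\gamma_*$, so (\ref{eq:nonstat}) holds.

\paragraph{The case $v=1$}
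Take $\sin\theta=1/20$, $\vec a=\vec e_1$ and $\vec a\cdot\vec l=1/10$, and let $\phi$ vary. The left side of (\ref{eq:facet}) exceeds $1.04$ at $\phi=0$ and is less than $0.93$ at $\phi=\pi/6$. So it crosses $1$ at some isolated $\phi\in(0,\pi/6)$. Here $r=\sqrt3/80$, $0<q\le1/20<3r$, $|\gamma_i|\le3/4$ and $|\vec a\cdot\vec b_i|\le\sqrt3/2$. Since $\sqrt3/2+5r<1$, conditions (\ref{eq:cond}) hold. So does (\ref{eq:nonstat}).

\paragraph{Breaking the symmetry}
Rotate $\vec s$ and $\vec t$ together by a small rotation that takes $\vec e_0$ to a vector $\vec e_0{}'$ orthogonal to none of the $\vec b_i$. In both cases $I-6$ changed sign at an isolated value of the parameter, $\gamma$ or $\phi$. We can therefore restore $I=6$ by a change of the parameter that tends to zero with the angle of rotation. By Lemma \ref{lem:ties}(d), the matrices with property (a) form an open subset of the hyperplane $I=6$. Hence (a) survives a small enough rotation, and (b) is unaffected.

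To verify (c), put
\[
\vec g=\vec s+\vec t-\frac{\vec m_1+\vec m_2+\vec m_3}{d}=2\cos\phi\,\vec e_0{}'-\sqrt3\cot\theta\,\vec e_0 .
\]
By (b), $\vec N_i=\vec g+3\vec m_i/d$. So $\vec w_i=\vec m_i\times\vec g$, and
\[
(\vec w_i\times\vec w_{i+1})\cdot\vec b_i=\det(\vec m_i,\vec m_{i+1},\vec g)\;(\vec g\cdot\vec b_i).
\]
The second factor is $2\cos\phi\;\vec e_0{}'\cdot\vec b_i\ne0$. Before the rotation, $\vec g$ is a nonzero multiple of $\vec e_0$ by (\ref{eq:nonstat}), so the first factor is nonzero, and it remains so after a small rotation. This proves (c).

Finally, the unit vectors that satisfy (a)--(c) form a nonempty semialgebraic set defined over $\mathbb{Q}$. Such a set contains a point with algebraic coordinates. \qed

\end{document}
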